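\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}

\title{Conservative updates on fuse hypergraphs:\\ tight bounds on the size of Count-Min sketches for random streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Count-Min sketch hashes every key to a set of counters and estimates its count by the smallest of them. We ask how many counters are needed, over all ways of hashing keys independently, to have error at most $\theta N$ with probability $1-\delta$ on a long i.i.d.\ stream of length $N$. Suppose that $h$ keys have probability above $\theta$ and that the others have total probability $A\theta$. For $\delta\to0$ and $h\gg\ln(1/\delta)$, and up to a factor $1\pm\eps$ in the error, we show that the answer is
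\[
\min_{0<q\le 1/2}\ \max\Big(\frac{A}{1-q},\ \frac{h\ln(1/\delta)}{\ln q\,\ln(1-q)}\Big).
\]
This holds within a constant factor for every key distribution. It holds to first order when few keys have probability comparable to $\theta$, as under Zipf's law. The bound is attained by conservative update on spatially coupled (fuse) hypergraphs. For Zipf's law with exponent $1$ on $m$ keys, $h=m^{\alpha}$ and polynomially small $\delta\le h/m$, the optimal sketch has asymptotically as many counters as a Bloom filter for the $h$ frequent keys has bits. Standard hashing and regular updates each lose a factor $(\ln m)^{1-o(1)}$ or more in this setting. Finally, for streams in arbitrary order, a sketch of comparable size loses a factor $O(\log^*(1/\delta))$ in the error, and this cannot be improved in general.
\end{abstract}

\section{Introduction}

A \textit{Count-Min sketch} \cite{CM05} estimates how often each key occurs in a stream, without storing the keys. Every key is hashed to a few counters, an insertion increments these counters, and a query returns the smallest of them. Under \textit{conservative update} \cite{EV02,CoMa03}, an insertion increments only those counters of the key that are currently smallest. Estimates remain upper bounds on the true counts and are often much closer to them.

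Suppose that we want an error of at most $\theta N$, with probability $1-\delta$ for each key, on a stream of length $N$. Call a key \textit{heavy} if its frequency exceeds $\theta$, and \textit{light} otherwise. Let $h$ be the number of heavy keys and $A\theta$ the total frequency of light keys. The classical analysis \cite{CM05,CMskew} shows that $O((A+h)\ln(1/\delta))$ counters suffice. Two basic questions are how much of this memory conservative update can save, and how keys should be hashed to obtain the saving.

Most earlier analyses keep the hashing uniform. Bianchi et al.\ \cite{BDLS12} observed a \textit{waterfall}: frequent keys are counted almost exactly, and the other keys all receive about the same estimate, the \textit{error floor}. They approximated this floor by a fluid model. Error bounds for i.i.d.\ streams were proposed in \cite{EF15,BAN22}, and bounds for streams of distinct keys in \cite{BM24}. Fusy and Kucherov \cite{FK22} connected the error to the \textit{peelability} of the hash hypergraph. They proved that for equiprobable keys the relative error vanishes below the peelability threshold. For Zipf's distribution, their experiments showed no such transition, and they asked for a quantitative description of the boundary between frequent and infrequent keys. In \cite{FK23} they noted that hypergraphs with higher peelability thresholds save memory for equiprobable keys. They also found experimentally that varying the number of hash functions helps on skewed inputs. To our knowledge, the best hashing scheme has not been determined.

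In this paper we optimize over all hashing schemes, and show that a weighted form of peelability leads to the optimum for skewed inputs too. With $B=h\ln(1/\delta)$, let
\begin{equation}\label{eq:Phi}
\Phi(A,B)=\min_{0<q\le1/2}\ \max\Big(\frac{A}{1-q},\frac{B}{\varphi(q)}\Big),\qquad \varphi(q)=\ln q\,\ln(1-q).
\end{equation}
We assume fully random hashing, small $\delta$, and $h$ large compared with $\ln(1/\delta)$, and we allow a factor $1\pm\eps$ in the error. We prove that about $\Phi(A,B)$ counters are then necessary and sufficient for long i.i.d.\ streams. The two bounds are within a constant factor for every distribution. They agree to first order when the number of light keys with frequency comparable to $\theta$ is $o(\Phi)$. Since $\Phi=\Theta(A+h\ln(1/\delta))$, light keys do not pay the factor $\ln(1/\delta)$ at all. When $A\le1.04\,B$, they do not even affect $\Phi$.

The optimal sketch uses the usual conservative update. Only the hashing changes: the array has many rows, and each key uses $k$ consecutive ones. These are the \textit{fuse hypergraphs} of Dietzfelbinger and Walzer \cite{DW19}, an instance of spatial coupling \cite{W21}; their high peelability threshold is mentioned in \cite{FK23}. Our upper bound extends the induction on peeling levels of \cite{FK22} to weighted keys and to hypergraphs with many more edges than vertices. Our lower bound combines a count of increments, in the spirit of the excess bound of \cite{FK22}, with a correlation argument used by M\'ezard and Toninelli \cite{MT11} in group testing. Optimality is meant among sketches that return a minimum of counters, as defined below. Summaries that store keys or fingerprints, such as \cite{MG82,Wu24}, lie outside this class.

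Section~\ref{sec:sketch} defines the class of sketches, and Section~\ref{sec:peel} introduces fuse hypergraphs and weighted peeling. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. In Section~\ref{sec:standard} we show that, under Zipf's law, both standard hashing and regular updates are worse by an almost logarithmic factor. Section~\ref{sec:order} treats streams in arbitrary order.

\section{Sketches and update rules}\label{sec:sketch}

A \textit{layout} is a probability distribution $\mu$ on the non-empty subsets of a set $V$ of $n$ counters. Every key $x$ of an infinite universe receives an edge $e(x)$ drawn from $\mu$, independently of the other keys and of the stream. In the \textit{standard layout}, an edge consists of $k$ independent uniform counters. Rows of any widths, blocks, and variable numbers of hash functions are other examples.

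Counters are integers, initially $0$. After $t$ insertions, $c_v(t)$ is the value of counter $v$, and $c_x(t)=\min_{v\in e(x)}c_v(t)$ is the estimate of key $x$. We write $o_x(t)$ for the number of occurrences of $x$ so far, and $o_P(t)=\sum_{x\in P}o_x(t)$ for a set $P$ of keys.

An update rule is \textit{admissible} if counters never decrease and every insertion of $x$ raises $c_x$ by at least $1$. An \textit{admissible sketch} is a layout together with an admissible rule. The regular rule adds $1$ to all counters of $e(x)$. Conservative update (CU) replaces $c_v$ by $\max(c_v,c_x+1)$ for $v\in e(x)$. Both are admissible. By induction on $t$, every admissible rule produces counters at least as large as those of CU, so it suffices to prove lower bounds for CU.

Let $p$ be a distribution on keys with finite support. In the \textit{independent model}, the stream is i.i.d.\ with law $p$. In the \textit{random-order model}, it is a uniformly random ordering of a multiset in which $x$ occurs $p_xN$ times. These generalize the uniform and balanced models of \cite{FK22}. A sketch is \textit{$(\theta,\delta)$-accurate} for $p$ if, in the independent model, every key $x$ (in the support or not) satisfies
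\[
\limsup_{N\to\infty}\ \PP\big(c_x(N)-o_x(N)>\theta N\big)\le\delta .
\]

Given $\theta$, the \textit{weight} of $x$ is $\omega_x=p_x/\theta$, and the weight of a set of keys is the sum of their weights. Thus $h$ counts the keys of weight greater than $1$, and $A$ is the total weight of the other keys. We let $M_\eta$ be the number of keys with $\eta<\omega_x\le1$. Note that $M_\eta\le A/\eta$.

We use three standard tools.
\begin{itemize}
\item \textit{Chernoff bounds.} If $X$ has mean $\nu$ and is Poisson or a sum of independent variables in $[0,1]$, then $\PP(X\ge\nu+t)\le\exp(-t^2/(2\nu+2t/3))$ and $\PP(X\le\nu-t)\le\exp(-t^2/(2\nu))$. The same holds for sampling without replacement \cite{Hoe63}.
\item \textit{McDiarmid's inequality} \cite{McD89}. If $F$ is a function of independent variables, and changing the $i$-th one changes $F$ by at most $d_i$, then $F\ge\EE F+t$ and $F\le\EE F-t$ each have probability at most $\exp(-2t^2/\sum_i d_i^2)$.
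\item \textit{Harris' inequality} \cite{Har60}. Increasing events of independent variables are positively correlated.
\end{itemize}

\section{Fuse hypergraphs and weighted peeling}\label{sec:peel}

The \textit{fuse layout} \cite{DW19} with parameters $(k,z,w)$ has $z+k-1$ rows of $w$ counters each. A key draws a uniform \textit{start} $j\in[1..z]$, and then one uniform counter in each row of its \textit{window} $[j..j+k-1]$. For $z=1$ this is the original Count-Min matrix. We will take $z$ much larger than $k$.

A \textit{peeling} proceeds in rounds. In each round some counters are \textit{cleared}, and all keys containing one of them become \textit{peeled}. For a cleared counter $v$, let $P_v$ be the set of keys containing $v$ that are unpeeled at the beginning of the round in which $v$ is first cleared. Ordinary peeling requires $|P_v|\le1$. We will instead bound the weight of $P_v$. Peeling is only a tool of the analysis, and the sketch never performs it.

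The next lemma is deterministic. It says that peeled keys can lift a counter to their own level, but do not add to it beyond that level.

\begin{lemma}\label{lem:dyn}
Run CU on a stream of length $N$, and consider a peeling with $R$ rounds. Let $\rho,\Delta\ge0$ be such that, for every cleared counter $v$ and all $0\le s\le t\le N$,
\[
o_{P_v}(t)-o_{P_v}(s)\le\rho(t-s)+\Delta .
\]
Let $v$ be any counter, and let $Q$ be the set of keys containing $v$ that are never peeled. Then
\[
c_v(N)\le\max_{0\le s\le N}\big(\rho s+o_Q(N)-o_Q(s)\big)+R\Delta .
\]
\end{lemma}
\begin{proof}
If the insertion of $y$ at step $s$ increments $v$, then $c_v(s)=c_y(s)\le c_u(s)$ for all $u\in e(y)$.

We show by induction on $i$ that a counter $v$ first cleared in round $i$ satisfies $c_v(t)\le\rho t+i\Delta$ for all $t\le N$. Let $s\le t$ be the last step at which $v$ is incremented by a key $y\notin P_v$, with $s=0$ if there is none. Such a key $y$ contains a counter cleared in an earlier round. In both cases, $c_v(s)\le\rho s+(i-1)\Delta$. After step $s$, only keys of $P_v$ increment $v$, so $c_v(t)\le c_v(s)+\rho(t-s)+\Delta$, as required.

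For an arbitrary $v$, let $s$ be the last step at which it is incremented by a peeled key, or $0$. Then $c_v(s)\le\rho s+R\Delta$, and all later increments are due to $Q$.
\end{proof}

\section{Optimal size of a sketch}\label{sec:main}

\subsection{Main results}

Set $\varphi(0)=0$ in \eqref{eq:Phi}. The inequality $\ln(1/u)\le(1-u)/u$ gives
\[
q(1-q)\varphi''(q)=\frac{1-q}{q}\ln\frac1{1-q}+\frac{q}{1-q}\ln\frac1q-2\le0 .
\]
Hence $\varphi$ is concave. By symmetry it increases on $[0,1/2]$, and its maximum is $\ln^22\approx0.4805$. It follows that
\begin{equation}\label{eq:range}
\max(A,B/\ln^22)\le\Phi(A,B)\le\max(2A,B/\ln^22).
\end{equation}

In the three theorems below, $p$ and $\theta$ are arbitrary, and the constants $\eta$ and $C$ depend only on $\eps$. Recall that $B=h\ln(1/\delta)$.

\begin{theorem}[upper bound]\label{theo:upper}
For every $\eps\in(0,1/2]$ there are $\eta,C>0$ with the following property. If $\delta\le1/C$ and $h\ge C\ln(1/\delta)$, there is a fuse layout with $k\le2\ln(1/\delta)$ and
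\[
n\le(1+\eps)\,\Phi(A,B)+C M_\eta
\]
such that, under CU, every key $x$ satisfies
\begin{equation}\label{eq:waterfall}
c_x(N)\le\max\big(o_x(N),\theta N\big)+\eps\theta N
\end{equation}
with probability at least $1-\delta$. This holds in the independent and random-order models, whenever $\theta N\ge C\ln^2(1/\delta)\ln(nN/\delta)$.
\end{theorem}

In particular, the sketch is $((1+\eps)\theta,\delta)$-accurate. Inequality \eqref{eq:waterfall} says more: a key above the threshold has error at most $\eps\theta N$. The layout depends on $p$ only through $A$, $h$ and $M_\eta$, and uses no knowledge of which keys are heavy.

\begin{theorem}[lower bound]\label{theo:lower}
For every $\eps\in(0,1/2]$ there is $C>0$ such that, if $\delta\le1/C$ and $h\ge C\ln(1/\delta)$, every $((1-\eps)\theta,\delta)$-accurate admissible sketch satisfies
\[
n\ge(1-\eps)\,\Phi(A,B)-2M_\eps\qquad\text{and}\qquad n\ge\Phi(A,B)/5 .
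\]
\end{theorem}

Since $M_\eta\le\Phi/\eta$, the two theorems match within a factor depending only on $\eps$, for every distribution. They match to first order whenever $M_\eta=o(\Phi)$ for each fixed $\eta$. The term $CM_\eta$ cannot be removed (Remark~\ref{rk:medium}).

The parameter $q$ in \eqref{eq:Phi} is the fraction of counters that belong to heavy keys. These counters form a Bloom filter, whose false positive rate is at least about $\exp(-n\varphi(q)/h)$. The other $(1-q)n$ counters must absorb one increment per light insertion. The fuse layout meets both limits at once. This follows from the next statement, which holds for any number $k$ of hash functions.

\begin{theorem}[fuse layout]\label{theo:fuse}
For every $\eps\in(0,1/6]$ there are $\eta,C>0$ with the following property. Let $q\in[0,1/2]$, and run CU on a fuse layout with $w\ge C(k+\ln z)$ and
\[
kh\le zw\ln\frac1{1-q},\qquad A\le(1-q-2\eps)\,zw,\qquad M_\eta\le zw/C .
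\]
In the independent or random-order model with $\theta N\ge C(z+k)^2(k+\ln(nN))$, every key $x$ satisfies
\begin{align}
\PP\big(c_x(N)>o_x(N)+(1+2\eps)\theta N\big)&\le2(q+\eps)^k,\label{eq:add}\\
\PP\big(c_x(N)>\max(o_x(N),\theta N)+2\eps\theta N\big)&\le Ck^2(q+\eps)^k.\label{eq:max}
\end{align}
\end{theorem}

\subsection{Zipf's distribution}

\begin{corollary}\label{cor:zipf}
Fix $\beta>0$, $\alpha\in(0,1)$ and $\kappa\ge1-\alpha$. Let $p_i$ be proportional to $i^{-\beta}$ for $1\le i\le m$, and let $h=\lfloor m^\alpha\rfloor$, $\theta=p_{h+1}$, $\delta=m^{-\kappa}$. As $m\to\infty$, the least number of counters of a $(\theta,\delta)$-accurate admissible sketch is
\[
\frac{1+o(1)}{\theta}\quad\text{if }\beta<1,\qquad\qquad(1+o(1))\,\frac{h\ln(1/\delta)}{\ln^22}\quad\text{if }\beta\ge1,
\]
and CU on a fuse layout attains this asymptotic value.
\end{corollary}
\begin{proof}
We have $\omega_i=((h+1)/i)^\beta$, so $M_\eta=O(h)=o(\Phi)$ for fixed $\eta$. Multiplying $\theta$ by $1+O(\eps)$ multiplies $h$, $A$, and hence $\Phi$, by $1+O(\eps)+o(1)$. By Theorems~\ref{theo:upper} and~\ref{theo:lower}, the least size is $(1+o(1))\Phi$.

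If $\beta<1$, then $A\sim1/\theta=\Theta(h(m/h)^{1-\beta})$ and $B=o(A)$, so $\Phi\sim A$. If $\beta>1$, then $A=O(h)$. If $\beta=1$, then $A\sim(1-\alpha)h\ln m\le B$. As $2\ln^22<1$, the bounds \eqref{eq:range} give $\Phi=B/\ln^22$ in the last two cases, for large $m$.
\end{proof}

For $\beta<1$ and $\kappa>1$, with high probability all $m$ keys have error at most $(1+o(1))N/n$. For $\beta\ge1$, the size is that of an optimally tuned Bloom filter that is told the $h$ heavy keys in advance. For $\beta=1$ this holds although the light keys form a fraction $1-\alpha$ of the stream. This locates, for the best possible hashing, the boundary between frequent and infrequent keys discussed in \cite{FK22}.

\section{Proofs of main results}\label{sec:proofs}

To prove Theorem~\ref{theo:fuse}, we peel the rows from first to last. Each row receives new light keys of total weight about $(1-q)w$, and inherits unpeeled light keys of weight about $qw$. The light load is thus about $1$ per counter. Counters without a heavy key can be cleared, and a fraction $q$ of the load passes to the next row. Keys of weight close to $1$ do not fit on top of this load. They are peeled a bounded number of rounds later, after most of the keys sharing their counter have been peeled elsewhere.

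\subsection{Peeling a fuse hypergraph}\label{sec:wave}

Assume the hypotheses of Theorem~\ref{theo:fuse}. Choose an integer $r\ge1$ with $(r+1)(2/3)^r\le\eps^2/50$, and set
\[
\gamma=\frac{\eps^2}{250(r+1)},\qquad\eta=\frac{\eps^3}{32},\qquad q'=q+\eps\le\frac23,\qquad a=\ln\frac1{1-q},\qquad R=z+k-1 .
\]
Implied constants depend only on $\eps$, and $C$ is chosen last. Fix the key $x$. The heavy keys and $x$ are called \textit{protected}. Any other key is \textit{small} if its weight is at most $\eta$, and \textit{medium} otherwise.

We first reveal the starts. They are \textit{good} if, for every row $j$,
\begin{itemize}
\item at most $(a+\gamma)w$ protected keys have $j$ in their window,
\item the small keys starting at $j$ weigh at most $(1-q'-\gamma)w$,
\item at most $\gamma w$ medium keys start at $j$.
\end{itemize}
These are sums of independent variables in $[0,1]$, with means at most $aw+1$, $(1-q'-\eps)w$ and $w/C$. Hence the starts are good except with probability $3Re^{-\Omega(w)}$.

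The peeling has $R$ rounds. In round $j$ we clear, simultaneously, every counter in rows $1,\ldots,j$ that contains no protected key and whose unpeeled keys weigh at most $1+\eps$. Protected keys are never peeled. Let $\cF_j$ be generated by the starts and by the positions of all keys in rows $1,\ldots,j$. It determines the first $j$ rounds.

A key is \textit{active} in row $j$ if $j$ is in its window and it is unpeeled before round $j$. Active keys that are protected or medium are \textit{blockers}. Let $g_j$ be the number of active medium keys in row $j$. Let $S_{j,i}$ be the weight of the active small keys in row $j$ whose start is at most $j-i$. Let $\cI_j\in\cF_{j-1}$ be the event that the starts are good and
\begin{equation}\label{eq:inv}
g_j\le\eps w/8,\qquad S_{j,0}\le w,\qquad S_{j,i}\le(q'^{\,i}+3\gamma)w\quad(1\le i\le r).
\end{equation}
An active key is \textit{lucky} in row $j$ if its counter in that row contains no other blocker, and the other active small keys there weigh at most $1+\eps/4$. A lucky small key is peeled in round $j$.

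\begin{lemma}\label{lem:lucky}
Given $\cF_{j-1}$, on the event $\cI_j$, each active key is lucky in row $j$ with probability at least $1-q'$.
\end{lemma}
\begin{proof}
Positions in row $j$ are independent and uniform. The probability of meeting another blocker is at most
\[
1-(1-1/w)^{(a+\gamma+\eps/8)w}\le1-e^{-a-\eps/2}\le q+\eps/2 .
\]
The weight of the other active small keys at the counter has mean at most $1$ and variance at most $\eta$. By Chebyshev's inequality, it exceeds $1+\eps/4$ with probability at most $16\eta/\eps^2=\eps/2$.
\end{proof}

\begin{lemma}\label{lem:wave}
The event $\cG=\cI_1\cap\dots\cap\cI_R$ has probability at least $1-\eps^k/2$.
\end{lemma}
\begin{proof}
Condition on $\cF_{j-1}$ and assume $\cI_j$. We first prove two estimates for row $j$.

Let $Y$ be a set of active small keys determined by $\cF_{j-1}$, of weight $\omega(Y)$. For a counter $v$ of row $j$, let $y_v$ be the weight of the keys of $Y$ at $v$. Let $\ell_v$ be the weight of all active small keys at $v$, plus twice the number of blockers at $v$. Let $\psi$ equal $1$ up to $1+\eps/2$, equal $0$ from $1+\eps$ on, and be linear in between. Put
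\[
F=\sum_v\min(y_v,2)\,\psi(\ell_v).
\]
Counters with $\psi(\ell_v)>0$ are cleared, so round $j$ peels weight at least $F$ from $Y$. The counter of a lucky key of $Y$ has $y_v\le\ell_v\le1+\eps/2$, so $\EE F\ge(1-q')\omega(Y)$ by Lemma~\ref{lem:lucky}. Moving a key that contributes $u$ to $\ell_v$ changes $F$ by at most $10u/\eps$. There are at most $w$ blockers, so the sum of $u^2$ over active keys is at most $5w$. By McDiarmid's inequality, except with probability $e^{-\Omega(w)}$,
\begin{equation}\label{eq:small}
\text{the keys of $Y$ unpeeled after round $j$ weigh at most }q'\omega(Y)+\gamma w .
\end{equation}

Call an active medium key \textit{isolated} in row $j$ if it is the only blocker at its counter there. The number of isolated keys has mean at least $g_j/3$, and changes by at most $2$ when a blocker is moved. Except with probability $e^{-\Omega(w)}$,
\begin{equation}\label{eq:medium}
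\text{at least $g_j/3-\gamma w$ keys are isolated in row $j$.}
\end{equation}

Say that row $j$ is \textit{typical} if \eqref{eq:medium} holds, and \eqref{eq:small} holds for the sets defining $S_{j,0},\ldots,S_{j,r-1}$. Good starts imply $\cI_1$. We claim that if $\cI_1,\ldots,\cI_j$ hold and rows $1,\ldots,j$ are typical, then $\cI_{j+1}$ holds. This gives $\PP(\neg\cG)\le O(R)e^{-\Omega(w)}\le\eps^k/2$, since $w\ge C(k+\ln z)$.

By \eqref{eq:small}, $S_{j+1,i+1}\le q'S_{j,i}+\gamma w\le(q'^{\,i+1}+3\gamma)w$ for $0\le i<r$. Adding the keys that start at $j+1$, we also get
\[
S_{j+1,0}\le q'w+\gamma w+(1-q'-\gamma)w=w .
\]

It remains to bound $g_{j+1}$. If $j\le r$ or $k\le r$, then $g_{j+1}\le(r+1)\gamma w\le\eps w/8$. Otherwise let $i=j-r$. Consider the small keys that have $i$ in their window and are unpeeled before round $j$. If the window of such a key contains $j$, the key is counted in $S_{j,r}$. If not, its window ends at some row $j'\in[i..j-1]$, and it is counted in $S_{j',r}$ because $k>r$. The total weight of these keys is therefore at most $(r+1)(q'^{\,r}+3\gamma)w$.

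Now take a key isolated in row $i$, at counter $v$. If it is unpeeled after round $j$, then $v$ was not cleared in that round, so the small keys just considered weigh more than $\eps$ at $v$. Distinct isolated keys use distinct counters of row $i$. Hence at most $(r+1)(q'^{\,r}+3\gamma)w/\eps$ of them survive round $j$. A medium key active in row $j+1$ either was active in row $i$ or starts in one of the $r+1$ rows $i+1,\ldots,j+1$. With \eqref{eq:medium} for row $i$, we obtain
\[
g_{j+1}\le\frac23g_i+\gamma w+\frac{(r+1)(q'^{\,r}+3\gamma)w}{\eps}+(r+1)\gamma w\le\frac{\eps w}{12}+\frac{\eps w}{25}\le\frac{\eps w}{8}.
\]
\end{proof}

The \textit{residue} of a counter $v\in e(x)$ is the set of keys other than $x$ that contain $v$ and are never peeled.

\begin{lemma}\label{lem:residue}
Except with probability $q'^{\,k}+\eps^k/2$, some counter of $x$ has a residue of weight at most $1+\eps$. Except with probability $(1+k^2/\eps^2)q'^{\,k}+\eps^k/2$, some counter of $x$ has a residue of weight at most $\eps$.
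\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lucky} to the rows of $x$ in turn. The probability that $\cG$ holds and $x$ is never lucky is at most $q'^{\,k}$. At a counter where $x$ is lucky, the residue consists of small keys and weighs at most $1+\eps/4$. With Lemma~\ref{lem:wave}, this proves the first claim.

Let $U$ be the weight of the small keys that are never peeled and share a counter with $x$. Fix good starts, a row $j$ in the window of $x$, and a small key $y$ whose window contains $j$. If $y$ is never peeled, it is active and not lucky in each of its $k-1$ other rows. Conditioning row by row, the probability that $\cG$ holds, $y$ is never peeled, and $y$ meets $x$ in row $j$ is at most $q'^{\,k-1}/w$. There are $k$ choices of $j$, and for each of them the keys $y$ weigh at most $kw$ in total. Thus $\EE[U\mathbf 1_{\cG}]\le k^2q'^{\,k-1}$. As $q'\ge\eps$, Markov's inequality gives $\PP(\cG,\,U>\eps)\le k^2q'^{\,k}/\eps^2$. If $U\le\eps$, any counter where $x$ is lucky has a residue of weight at most $\eps$.
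\end{proof}

\subsection{Proof of Theorem~\ref{theo:fuse}}

Fix all edges. This determines the peeling and leaves the stream random. Let $v$ be a counter of $x$ whose residue $Q'$ has the least weight, and let $\Delta=\eps\theta N/(R+2)$.

Take a set of keys of weight at most $2$ and a time interval. The number of occurrences of the set in the interval exceeds its mean by $\Delta$ with probability at most $\exp(-\Delta^2/(5\theta N))$. If $p_x>\theta$, the same bound holds for the event $o_x(s)<\theta s-\Delta$, for each $s\le N$. We take a union bound over all intervals and over the sets $P_u$, $Q'$ (if it weighs at most $2$) and $\{x\}$. By the hypothesis on $\theta N$, the following hold except with probability $\eps^k/2$:
\begin{itemize}
\item the hypothesis of Lemma~\ref{lem:dyn}, with $\rho=(1+\eps)\theta$;
\item if $\omega(Q')\le2$, then $o_{Q'}(N)-o_{Q'}(s)\le\omega(Q')\,\theta(N-s)+\Delta$ for all $s$;
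\item $\theta s+o_x(N)-o_x(s)\le\max(o_x(N),\theta N)+\Delta$ for all $s$.
\end{itemize}
The last item uses the upper tail of $o_x(N)-o_x(s)$ when $p_x\le\theta$, and the lower tail of $o_x(s)$ otherwise.

Apply Lemma~\ref{lem:dyn} to $v$, with $Q=Q'\cup\{x\}$. If $\omega(Q')\le1+\eps$, we get
\[
c_x(N)\le(1+\eps)\theta N+o_x(N)+(R+1)\Delta .
\]
If $\omega(Q')\le\eps$, we use $\rho s+\eps\theta(N-s)=\theta s+\eps\theta N$ to get
\[
c_x(N)\le\max(o_x(N),\theta N)+\eps\theta N+(R+2)\Delta .
\]
Lemma~\ref{lem:residue} now yields \eqref{eq:add} and \eqref{eq:max}.

\subsection{Proof of Theorem~\ref{theo:upper}}

Let $\sigma=\eps/100$, and let $\eta,C_1$ be the constants of Theorem~\ref{theo:fuse} for the parameter $\sigma^2$. Let $q^*$ attain the minimum in \eqref{eq:Phi}, and set
\[
q=\max(q^*,\sigma),\quad k=\Big\lceil(1+4\sigma)\frac{\ln(1/\delta)}{\ln(1/q)}\Big\rceil,\quad z=\lceil k/\sigma\rceil,\quad w=\Big\lceil\frac{(1+5\sigma)\Phi+C_1M_\eta}{z}\Big\rceil .
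\]
For small $\delta$ we have $k\le(1+5\sigma)\ln(1/\delta)/\ln(1/q)\le2\ln(1/\delta)$. Since $\varphi(q)\ge\varphi(q^*)$ and $1-q^*\ge1/2$,
\[
\frac{kh}{\ln(1/(1-q))}\le\frac{(1+5\sigma)B}{\varphi(q)}\le zw,\qquad\frac{A}{1-q-2\sigma^2}\le\frac{\Phi}{1-4\sigma}\le zw .
\]
Also $C_1M_\eta\le zw$. By \eqref{eq:range}, $\Phi\ge2B\ge hk$, so $w\ge\Phi/z\ge\sigma h/2$. For $C$ large, $\sigma h/2$ exceeds both $1/\sigma$ and $C_1(k+\ln z)$, and the assumed bound on $\theta N$ implies that of Theorem~\ref{theo:fuse}. So that theorem applies.

We have $\ln(1/(q+\sigma^2))\ge\ln(1/q)-\sigma\ge(1-2\sigma)\ln(1/q)$. The probability in \eqref{eq:max} is thus at most $C_1k^2\delta^{1+\sigma}$, which is at most $\delta$ for small $\delta$. Finally,
\[
n\le(1+\sigma)zw\le(1+\sigma)^2\big((1+5\sigma)\Phi+C_1M_\eta\big)\le(1+\eps)\Phi+2C_1M_\eta .
\]

\subsection{Proof of Theorem~\ref{theo:lower}}

For a layout $\mu$, let $\pi_v$ be the probability that an edge contains $v$. The following lemma is a Poisson form of the argument in \cite[Section~3]{MT11}.

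\begin{lemma}\label{lem:cover}
Let $W$ be the union of a Poisson number, of mean $b>0$, of independent edges drawn from $\mu$. Let $e$ be a further independent edge, and let $q_v=1-\exp(-b\pi_v)$. Then
\[
\PP(e\subseteq W)\ge\exp\Big(\sum_{v:\pi_v>0}\pi_v\ln q_v\Big)=\exp\Big(-\frac1b\sum_v\varphi(q_v)\Big).
\]
\end{lemma}
\begin{proof}
The numbers of times the various subsets are drawn are independent. The event $v\in W$ is increasing in them and has probability $q_v$. By Harris' inequality, $\PP(e\subseteq W\mid e)\ge\prod_{v\in e}q_v$. Average over $e$ and apply Jensen's inequality.
\end{proof}

Consider a $((1-\eps)\theta,\delta)$-accurate sketch, which we may assume uses CU. Take $b=(1-\eps/2)h$ in Lemma~\ref{lem:cover}, and let $q$ be the average of the $q_v$.

Suppose that the edge of a key outside the support is covered by the heavy edges. Its estimate then exceeds $\theta N$ with probability tending to $1$. Covering must therefore have probability at most $\delta$. A Poisson variable of mean $b$ exceeds $h$ with probability at most $\exp(-\eps^2h/8)\le\delta$, so $\PP(e\subseteq W)\le2\delta$. By Lemma~\ref{lem:cover} and the concavity of $\varphi$, for small $\delta$,
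\begin{equation}\label{eq:lowB}
n\varphi(q)\ge b\ln\frac1{2\delta}\ge(1-\eps)B .
\end{equation}

Let $V_0$ be the set of counters in no heavy edge. Then $\EE|V_0|=\sum_v(1-\pi_v)^h\le(1-q)n$. Let $\theta'>\theta$ be smaller than the probability of every heavy key. As $t\to\infty$, all counters outside $V_0$ exceed $\theta't$ with probability $1-o(1)$. By accuracy, a key $y$ with $\omega_y\le\eps$ has $c_y(t)\le\theta't$ with probability at least $1-\delta-o(1)$. If both events hold and $y$ is inserted at step $t+1\le N$, it increments a counter of $V_0$ whose value is at most $\theta'N$. The key inserted at step $t+1$ is independent of these events, and each counter receives at most $\theta'N+1$ such increments. Let $A'\ge A-M_\eps$ be the total weight of the keys with $\omega_y\le\eps$. Summing over steps gives
\[
(\theta'N+1)\,\EE|V_0|\ge(1-\delta-o(1))\,A'\theta N .
\]
Letting $N\to\infty$ and then $\theta'\to\theta$, we obtain
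\begin{equation}\label{eq:lowA}
(1-q)n\ge(1-\delta)A' .
\end{equation}
If $q>1/2$, both \eqref{eq:lowB} and \eqref{eq:lowA} remain true with $q$ replaced by $1/2$. Hence $n\ge(1-\eps)\Phi(A',B)$. Since $\Phi(A,B)\le\Phi(A',B)+2(A-A')$, the first bound follows.

For the second bound, every light key has $c_y(t)\le2\theta t$ with probability at least $1-\delta-o(1)$. The same count, over all counters and up to the value $2\theta N$, gives $2n\ge(1-\delta)A$. Together with \eqref{eq:lowB} and \eqref{eq:range}, this yields $\Phi\le5n$.

\begin{remark}\label{rk:medium}\rm
The term $CM_\eta$ in Theorem~\ref{theo:upper} is needed. Take $m$ light keys of weight $2/3$, and $B=o(m)$, so that $\Phi\sim2m/3$. Suppose that \eqref{eq:waterfall} holds with probability $1-\delta$ for each key and all large $N$. Truncate the counters at $\lfloor(1+\eps)\theta N\rfloor+1$. At a given step, consider the light keys whose estimate is below this cap; their expected number is at least $(1-\delta-o(1))m$. Let $u_v$ of them have $v$ as their only minimal counter, and let $\tau$ of them have several minimal counters.

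In units of $2\theta/3$, the sum of the $m$ estimates grows in expectation by at least $\sum_vu_v^2\ge3\sum_vu_v-2n$, as the $u_v$ are integers. The sum of the counters grows by at least $\sum_vu_v+2\tau$. Add the first bound to three times the second, sum over steps, and let $N\to\infty$. This gives $(1+\eps)(m+3n)\ge4(1-\delta)m-4n/3$. As $\eps,\delta\to0$, we get $n\ge(9/13-o(1))m$, and $9/13>2/3$.
\end{remark}

\section{Analysis of the usual sketches}\label{sec:standard}

For Zipf's law with $\beta=1$, Corollary~\ref{cor:zipf} gives a sketch with $O(h\ln m)$ counters. We now show that this requires changing both the regular update rule and the standard layout.

\begin{theorem}\label{theo:sep}
In the setting of Corollary~\ref{cor:zipf} with $\beta=1$, consider a $(\theta,\delta)$-accurate sketch.
\begin{itemize}
\item[(a)] With regular updates, on any layout, $n=\Omega(h\ln^2m/\ln\ln m)$.
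\item[(b)] With any admissible rule, on the standard layout with any $k$, $n=\Omega(h\ln^2m/(\ln\ln m)^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Recall that $A=\Theta(h\ln m)$ and $\ln(1/\delta)=\Theta(\ln m)$.

(a) We create virtual keys with independent edges. There are $\mathrm{Poisson}(h/2)$ heavy ones, and $\mathrm{Poisson}(1/2)$ of weight $\omega_i$ for each rank $i>h$. Except with probability $e^{-\Omega(h)}\le\delta$, at most $3h/4$ are heavy and, for every $j>h$, at most $j-3h/4$ have a rank in $[h+1..j]$. They can then be identified with distinct real keys, heavy ones with heavy keys and light ones with keys of at least the same weight.

Call a counter \textit{overloaded} if it contains a heavy virtual key, or light virtual keys of weight greater than $1$. This is an increasing event; let $f_v$ be its probability. Under regular updates, a key outside the support whose counters all have real weight greater than $1$ eventually has error above $\theta N$. As in Lemma~\ref{lem:cover}, accuracy therefore gives
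\[
\ln\frac1{2\delta}\le\sum_{v:\pi_v>0}\pi_v\ln\frac1{f_v}.
\]
If $\pi_v\le8/A$, then $f_v\ge1-\exp(-h\pi_v/2)\ge h\pi_v/4$, so the term of $v$ is $O(\ln(A/h)/A)$. If $\pi_v>8/A$, the light virtual weight at $v$ has mean $\nu=\pi_vA/2>4$ and variance at most $\nu$. Chebyshev's inequality gives $f_v\ge1-2/\nu$, so the term is at most $4\pi_v/\nu=8/A$. Hence $\ln m=O(n\ln\ln m/A)$.

(b) We may assume CU and $n\le h\ln^2m$. All $\pi_v$ equal $\pi=1-(1-1/n)^k\in[1/n,k/n]$. Lemma~\ref{lem:cover} with $b=h/2$ gives
\[
\ln\frac1{2\delta}\le n\pi\ln\frac1q,\qquad q=1-\exp(-h\pi/2)\ge\frac1{4\ln^2m}.
\]
Thus $k=\Omega(\ln m/\ln\ln m)$. The same inequality excludes $\pi\ge4\ln m/h$, since the right side would then be $o(1)$. Hence $\pi=o(1)$, $\pi\ge k/(2n)$, and $k=O(\ln^3m)$.

The keys of rank above $m^{(1+\alpha)/2}$ have weights at most $m^{-\Omega(1)}$ and total weight $A'\ge A/3$. Put $D=A'\pi/4=\Omega(1/\ln m)$. For disjoint sets $L,U$ of counters with $|L|\le\min(|U|,n/(2k))$, consider the sum over these keys
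\[
X(L,U)=\sum_y\omega_y\,|e(y)\cap U|\,\mathbf 1[e(y)\cap L=\emptyset].
\]
An edge avoids $L$ with probability at least $1/2$. Given this, it contains each $v\in U$ with probability at least $\pi$. So $\EE X(L,U)\ge2D|U|$. Each term is at most $km^{-\Omega(1)}$, so $X(L,U)<D|U|$ has probability at most $\exp(-|U|m^{\Omega(1)})$. There are at most $(n+1)^{2|U|}$ pairs with a given $|U|$. With probability $1-o(1)$, therefore, $X(L,U)\ge D|U|$ for all pairs. Fix such edges.

Let $K=4k$ and $\Psi=\sum_vK^{-c_v}$. Let $U_i$ be the set of counters of value $i$, and $L_i$ the set of those of smaller value. Let $j$ be the largest value with $|L_j|\le n/(2k)$. Values up to $j$ contribute at least $K^{-j}n/(2k)$ to $\Psi$, and larger values at most half of that. So values up to $j$ contribute at least $2\Psi/3$. Values $i$ with $|U_i|<|L_i|$ contribute at most $\sum_i|L_i|K^{-i}=\Psi/(K-1)\le\Psi/3$. The values $i\le j$ with $|U_i|\ge|L_i|$ thus contribute at least $\Psi/3$, and each satisfies $X(L_i,U_i)\ge D|U_i|$.

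An inserted key that avoids $L_i$ increments all its counters in $U_i$. Hence one step decreases $\Psi$ in expectation by at least $\theta D(1-1/K)\Psi/3\ge\theta D\Psi/4$. So $\EE\Psi(N)\le n\exp(-\theta DN/4)$. With probability tending to $1$ as $N\to\infty$, every counter then exceeds $\theta DN/(5\ln K)$. Accuracy forces $D\le5\ln K$, that is, $n=\Omega(Ak/\ln k)$.
\end{proof}

\section{Streams in arbitrary order}\label{sec:order}

Theorem~\ref{theo:fuse} uses randomness of the stream to make $\Delta$ small in Lemma~\ref{lem:dyn}. For an arbitrary order, each round of peeling may add a full threshold to the error, so the number of rounds matters. We use groups of rows of decreasing widths, an idea that goes back to multilevel hashing \cite{BK90}. The tower-type recursion below has an analogue in parallel load balancing \cite{LW11}. Here $\log^*$ is the iterated binary logarithm, and the stream is fixed before the edges are drawn.

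\begin{theorem}\label{theo:order}
Let $\delta\le1/2$, and let $T$ be a positive integer.
\begin{itemize}
\item[(a)] For all $A$ and $h$ there is a layout with $O(A+h\ln(1/\delta)+\ln^5(1/\delta))$ counters and edges of size $O(\ln(1/\delta))$ with the following property. Take any stream in which at most $h$ keys occur more than $T$ times, and the other keys occur at most $AT$ times in total. Under CU, each key has error $O(T\log^*(1/\delta))$ with probability at least $1-\delta$.
\item[(b)] Let $K\ge1$ and $m\ge8\ln(1/\delta)$. Insert $m$ keys one after another, $T$ times each, into an admissible sketch with at most $Km$ counters. With probability greater than $\delta$, a key outside the stream has error at least $(\log^*(1/\delta)-\log^*(8K)-1)\,T$.
\end{itemize}
\end{theorem}

In (b) we have $A=m$ and $h=0$. Thus the factor $\log^*(1/\delta)$ in (a) is optimal, and Theorem~\ref{theo:fuse} does need an assumption on the order.

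\medskip
\begin{proof}
(a) Let $\ell=\max(10,\lceil\log_2(2/\delta)\rceil)$ and $D=A+h\ell+C\ell^5$, for a large absolute constant $C$. Starting from $\ell$, iterate $u\mapsto\lceil2\log_2u\rceil$ until the value is at most $10$. List the values as $k_1<\dots<k_r=\ell$. Then $r=O(\log^*(1/\delta))$, $7\le k_1\le10$, and $2^{k_i}\ge k_{i+1}^2$. Also $\sum_i1/k_i=O(1)$ and $\sum_ik_i=O(\ell)$. Put $A_i=100D/k_i^2$. Group $i$ consists of $k_i$ rows of width $\lceil2A_i+8(h+1)\rceil$, and a key takes one uniform counter in every row of every group. There are $O(D)$ counters.

Fix a key $x$. Protect $x$ and the keys occurring more than $T$ times, and give them weight $4$. Any other key $y$ has weight $\omega_y=o_y(N)/T\le1$. In round $i<r$, clear the counters of group $i$ whose unpeeled keys weigh at most $3$. We claim that, except with probability $\delta/2$, the unprotected keys left after $i-1$ rounds weigh at most $A_i$, for all $i\le r$.

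This is true for $i=1$. Assume it for $i$, and condition on the earlier groups. In each row of group $i$, the other unpeeled keys at the counter of a given key have mean weight at most $1/2$. They weigh more than $1$ with probability at most $1/2$, independently over the rows. Suppose $i<r$. Let $\chi$ equal $0$ up to $2$, equal $1$ from $3$ on, and be linear in between. Let $\ell_v$ be the unpeeled weight at $v$, and let
\[
F=\sum_y\omega_y\prod_{v}\chi(\ell_v),
\]
where $y$ ranges over unprotected unpeeled keys and $v$ over the counters of $y$ in group $i$. The unprotected weight left after round $i$ is at most $F$, and $\EE F\le2^{-k_i}A_i\le A_{i+1}/2$.

Move a key of weight $u$ within one row. Its own term changes by at most $u$. At each of the two counters involved, $\chi$ changes by at most $u$, and only if the other keys there weigh less than $3$. So $F$ changes by at most $7u$. The squares of these bounds sum to at most $49k_i(A_i+16(h+1))=O(D)$. Since $A_{i+1}/2\ge50D/\ell^2$, McDiarmid's inequality gives $\PP(F>A_{i+1})\le\exp(-\Omega(D/\ell^4))\le\delta/(2r)$. This proves the claim.

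In group $r$, except with probability $2^{-\ell}\le\delta/2$, the key $x$ has a counter where the other unpeeled keys weigh at most $1$. Lemma~\ref{lem:dyn} with $\rho=0$ and $\Delta=3T$ then gives $c_x(N)\le o_x(N)+T+3(r-1)T$.

(b) Consider instead a stream of consecutive batches, where batch $j\ge1$ has $\mathrm{Poisson}(m2^{-j-1})$ new keys, each inserted $T$ times in a row. Except with probability $e^{-m/8}\le\delta$, it has at most $m$ keys and can be identified with a prefix of the given stream.

Let $W_j$ be the set of counters of value at least $jT$ after batch $j$. Let $\rho_j=\mu(\{e:e\subseteq W_j\})$, so that $\rho_0=1$. The keys of batch $j+1$ whose edge lies in $W_j$ are Poisson in number, with mean $\rho_jm2^{-j-2}$. By admissibility, their edges lie in $W_{j+1}$. Apply Lemma~\ref{lem:cover} to $\mu$ conditioned on $e\subseteq W_j$. Since $\varphi\le1/2$,
\[
\EE[\rho_{j+1}\mid\text{batches }1,\ldots,j]\ge\rho_j\exp(-2^{j+1}K/\rho_j).
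\]
The right side, extended by $0$ at $\rho_j=0$, is convex in $\rho_j$. By Jensen's inequality, the numbers $u_j=2^{j+3}K/\EE\rho_j\ge8$ satisfy
\[
u_0=8K,\qquad u_{j+1}\le2u_j\exp(u_j/4)\le2^{u_j}.
\]
Hence $\log^*u_j\le j+\log^*(8K)$. Let $j=\log^*(1/\delta)-\log^*(8K)-1$, which we may assume is positive. Then $u_j<1/\delta$, so $\EE\rho_j>8\delta$. A key outside the stream thus has estimate at least $jT$ with probability greater than $7\delta$.
\end{proof}

\section{Concluding remarks}

Peelability, identified in \cite{FK22} as the source of accuracy for equiprobable keys, also gives a design principle for general inputs. When the hash hypergraph can be peeled by weight, a light insertion uses about one unit of counter capacity, however many hash functions there are. More hash functions then raise the confidence, and their only cost in memory is the counters that heavy keys occupy.

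Several questions remain open. When keys just below the threshold carry a constant fraction of the load, we have determined the optimal size only within a constant factor, and Remark~\ref{rk:medium} shows that integrality effects enter. We have counted counters rather than bits, and assumed fully random hashing. Finally, our constants are large and we have not measured the gain at practical sizes. Since fuse hypergraphs perform well in retrieval structures \cite{DW19}, and the update and query rules need no change, such experiments seem worthwhile.

\end{document}
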